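# Near instance-optimal learning of equilibria from data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive Multi-Agent Imitation Learning (MAIL), the algorithm MAIL-WARM finds an $\varepsilon$-Nash equilibrium of a zero-sum Markov game with $\widetilde O(H^7S^3A_{\max}^3/\varepsilon^2)$ expert queries. We replace this worst-case bound by a quantity of the instance, the *probing complexity* of the expert-induced MDP. Our algorithm, MAIL-PROBE, attains it up to logarithms without knowing the dynamics, and it needs no more episodes than MAIL-WARM. Its query count is always $\widetilde O(H^4S/\varepsilon^2)$, which is minimax optimal. The count drops to $\widetilde O(H^3S/\varepsilon)$ for pure experts, and it can be polylogarithmic in $S$. We prove a matching lower bound for every induced MDP and every accuracy. The same analysis settles the non-interactive setting, where Behavior Cloning (BC) is minimax optimal in the horizon, the number of states and the concentrability coefficient.

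## 1 Introduction

When several agents interact and their rewards are unknown, one can try to learn from experts who play a Nash equilibrium. Reproducing the experts' value is not enough, because an opponent may steer the game to states where the imitation is poor. The appropriate objective is the Nash gap (Tang et al., 2024).

Freihaut et al. (2025a) analyzed BC for this objective in terms of the all-policy deviation concentrability coefficient $\mathcal C_{\max}$. They also gave an interactive algorithm that avoids this coefficient. Freihaut et al. (2025b) obtained the optimal rate $\varepsilon^{-2}$ with MAIL-WARM and proved the non-interactive lower bound $\Omega(\mathcal C_{\max}/\varepsilon^2)$. Viano et al. (2026) extended the approach to linear Markov games, without improving the tabular rates. The first question below was left open by Freihaut et al. (2025b).

> **Open Question 1.** *What is the optimal dependence on the parameters of the game, with and without interaction?*

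A worst-case answer is pessimistic. Experts often randomize in few states, and unilateral deviations often reach only a small part of the state space. The learner does not know in advance which states matter, and finding them by playing against the expert itself costs queries.

> **Open Question 2.** *How many queries does a given instance require, and can one algorithm attain this number without prior knowledge?*

Our contributions are the following.

1. We define the probing complexity and give an algorithm that attains it up to logarithms (Theorem 3.2).
2. We prove a matching lower bound for every expert-induced MDP and every accuracy (Theorem 3.4). A second lower bound keeps the entire transition kernel fixed and is tight, as $\varepsilon\to0$, up to powers of $H$ (Theorem 3.5).
3. We determine both minimax rates up to logarithms (Theorem 3.1 and Corollary 3.3).

**Table 1.** Number of expert actions needed for Nash gap $O(\varepsilon)$. Earlier tabular bounds are quoted from Freihaut et al. (2025b). The bound of Viano et al. omits norm parameters and has $d=SA_{\max}$ in tabular games.

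| Result | Expert data | Interactive |
|---|---|---|
| BC (Freihaut et al., 2025a) | $\widetilde O(H^4SA_{\max}\mathcal C_{\max}^2/\varepsilon^2)$ | no |
| Lower bound (Freihaut et al., 2025b) | $\Omega(\mathcal C_{\max}/\varepsilon^2)$ | no |
| **BC and lower bound (this work)** | $\widetilde\Theta(H^4S\,\mathcal C_{\max}/\varepsilon^2)$ | no |
| MAIL-WARM (Freihaut et al., 2025b) | $\widetilde O(H^7S^3A_{\max}^3/\varepsilon^2)$ | yes |
| Viano et al. (2026) | $\widetilde O(H^7d^4/\varepsilon^2)$ | yes |
| Lower bound (Freihaut et al., 2025b) | $\Omega(1/\varepsilon^2)$ | yes |
| **This work, per instance** | $\widetilde O(\mathcal N(\varepsilon/(128H)))$ | yes |
| **This work, worst case** | $\widetilde\Theta(H^4S/\varepsilon^2)$ | yes |
| **This work, pure experts** | $\widetilde O(H^3S/\varepsilon)$ | yes |

## 2 Preliminaries

**Two-player zero-sum Markov games.** A game has horizon $H$, a set $\mathcal S$ of $S$ states, and action sets $\mathcal A,\mathcal B$ of sizes $A,B$. Let $A_{\max}=\max\{A,B\}$. We call $x=(h,s)\in[H]\times\mathcal S$ a *node*. The first node has law $d_0$, and $P(\cdot\mid x,a,b)$ is the law of the next node. Player 1 maximizes, and player 2 minimizes, the sum of the rewards $r(x,a,b)\in[-1,1]$. For a function $U$ on nodes, $PU(x,a,b)$ is its expectation at the next node, taken to be zero at stage $H$.

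Markov policies are written $\mu=(\mu_x)$ and $\nu=(\nu_x)$. Their expected total reward is $V^{\mu,\nu}$, and $d^{\mu,\nu}(x)$ is the probability that they visit $x$. We set
$$\mathrm{Ex}(\nu)=\max_\mu V^{\mu,\nu},\qquad \text{Nash-Gap}(\hat\mu,\hat\nu)=\max_\mu V^{\mu,\hat\nu}-\min_\nu V^{\hat\mu,\nu}.$$
The experts $(\mu^E,\nu^E)$ form a Nash equilibrium. Hence the Nash gap equals $\mathrm{Ex}(\hat\nu)-\mathrm{Ex}(\nu^E)$ plus the symmetric term for $\hat\mu$. In upper bounds we treat only $\hat\nu$.

**Expert-induced MDP.** Fixing player 2 to $\nu$ gives an MDP $\mathcal M^\nu$ for player 1, with kernel $P^\nu(\cdot\mid x,a)=\sum_b\nu_x(b)P(\cdot\mid x,a,b)$. The *mixing level* of $\nu$ at $x$ is $v_x=1-\max_b\nu_x(b)$.

**Terminal states.** Some states may be declared to the learner as *terminal*. They are absorbing, and their rewards do not depend on the actions. If none is declared, the model is exactly that of Freihaut et al. (2025b).

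We write $\wedge,\vee$ for minimum and maximum, and use $1/0=\infty$ and $1/\infty=0$.

## 3 Setting and Main Results

The learner never observes rewards and does not know $(P,d_0)$.

- In **non-interactive** MAIL, $N$ states per stage are drawn independently from distributions $\rho_h$. Given these states, expert actions are drawn independently at each of them.
- In **interactive** MAIL, the learner runs episodes with policy pairs of its choice. At a visited node it may query an expert, who returns a fresh sample of its action.

### 3.1 Main result in non-interactive MAIL

Write $\rho(x)=\rho_h(s)$. The coefficient $\mathcal C_{\max}$ is the least $C$ such that $d^{\mu,\nu^E}\le C\rho$ whenever $\mu$ is a best response to some policy, and likewise for the other player.

**Theorem 3.1.** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$.*

1. *With $N=\widetilde O(H^3S\,\mathcal C_{\max}/\varepsilon^2)$ samples per stage, BC has Nash gap at most $\varepsilon$ with probability at least $1-\delta$.*
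2. *Let $C\ge4$ and $\varepsilon<H/256$. Consider games with $S+3$ states, horizon $2H$, $A_{\max}=4$ and $\mathcal C_{\max}=C$. An algorithm with expected Nash gap at most $\varepsilon$ on all of them needs $N=\Omega(H^3SC/\varepsilon^2)$.*

### 3.2 Main result in interactive MAIL

For $p,v\in[0,1]$ and an integer $n\ge1$, let
$$f(p;n,v)=\min\Big\{p,\ \sqrt{\frac pn},\ \sqrt{\frac{v\vee(1/n)}{n}}\Big\},\qquad f(p;0,v)=p,\qquad f(p;\infty,v)=0 .$$
Informally, suppose that a fraction $p$ of the remaining variance of the outcome is decided by the expert's action at one node. Then $f$ is the error, in units of $H$, left after $n$ queries to an expert with mixing level $v$.

**Definition 3.1 (Probing complexity).** Fix an MDP $\mathcal M$ and numbers $v_x\in[0,1]$.

- An *allocation* $n$ assigns an integer $n_x\ge0$ to each non-terminal node, and $|n|$ is the sum of these integers. At terminal nodes $n_x=\infty$.
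- A *probe* $(\mu,p)$ stops at node $x$ with probability $p_x$ and otherwise follows the Markov policy $\mu$. Let $d^{\mu,p}(x)$ be the probability that it arrives at $x$.

The *risk* of an allocation and the *probing complexity* are
$$\mathcal E_\mu(n)=\max_p\sum_xd^{\mu,p}(x)f(p_x;n_x,v_x),\qquad \mathcal E(n)=\max_\mu\mathcal E_\mu(n),$$
$$\mathcal N_{\mathcal M,v}(\eta)=\min\{|n|:\mathcal E(n)\le\eta\}.$$
We write $\mathcal N^{\nu}$ when $\mathcal M=\mathcal M^\nu$ and $v$ is the mixing level of $\nu$. The quantity $\mathcal N^\mu$ is defined symmetrically.

**Theorem 3.2 (Main theorem).** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$, $\eta=\varepsilon/(128H)$ and $\iota=\log(SABH/(\eta\delta))$. With probability at least $1-\delta$, Algorithm 1 returns Markov policies with Nash gap at most $\varepsilon$, and it queries each expert $\pi\in\{\mu^E,\nu^E\}$ at most*
$$O\Big(\iota^2\big(\mathcal N^{\pi}(\eta)+\log(2/\delta)\big)\Big)$$
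*times. It makes at most one query per episode. Its expected number of episodes is $\widetilde O(H^5S^3AB/\varepsilon^2+H^7S^4AB/\varepsilon)$.*

For comparison, MAIL-WARM runs $\widetilde O(H^6S^3A_{\max}^3/\varepsilon^2+H^7S^4A_{\max}^2/\varepsilon)$ episodes and queries an expert at every step.

To make the bound explicit, define, with sums over non-terminal nodes,
$$\Lambda^\nu=\max_\mu\Big(\sum_x\sqrt{d^{\mu,\nu}(x)}\Big)^2,\qquad \Gamma^\nu=\max_\mu\Big(\sum_xv_x^{1/3}d^{\mu,\nu}(x)^{2/3}\Big)^3 .$$

**Corollary 3.3.** *For either expert,*
$$\mathcal N(\eta)\le\min\Big\{\frac{2\Lambda}{\eta^2},\ \frac{8\Gamma}{\eta^2}+\frac{4\Lambda}\eta\Big\},\qquad\Lambda\le H^2S.\tag{1}$$
*In particular, the number of queries made by Algorithm 1 is:*

1. *$\widetilde O(H^4S/\varepsilon^2)$ in every game. For $\varepsilon<H/256$, expected Nash gap $\varepsilon$ requires $\Omega(H^4S/\varepsilon^2)$ queries on games with $S+3$ states, horizon $2H$ and $A_{\max}=4$.*
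2. *$\widetilde O(H^4k/\varepsilon^2+H^3S/\varepsilon)$ if the experts randomize at no more than $k$ nodes.*
3. *$\widetilde O(H^4/\varepsilon^2)$ if the states of each stage can be ordered so that unilateral deviations reach the $j$-th with probability $O(j^{-2})$.*

The next theorem shows that the probing complexity cannot be improved at any pair $(\mathcal M,v)$ or any accuracy. Both lower bounds below hold even if the learner knows the dynamics and the first expert, and may query at arbitrary nodes.

**Theorem 3.4.** *Let $\mathcal M$ be any MDP of horizon $H$ without terminal states, let $v$ be arbitrary, and let $\eta\in(0,1)$. Put $N=\mathcal N_{\mathcal M,v}(\eta)$. There is a finite family of games with Nash experts, horizon $2H$ and common dynamics such that:*

1. *In each game, $\mathcal M^{\nu^E}$ is $\mathcal M$ with duplicated actions and added exits to terminal states, and $\mathcal N^{\nu^E}(\eta)\le N$.*
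2. *Every algorithm that makes at most $N$ expected queries to $\nu^E$ in each game has expected Nash gap at least $H\eta/5000$ in one of them.*

For $\eta\le1/128$, Algorithm 1 achieves gap $256H\eta$ on this family with $\widetilde O(N)$ queries to $\nu^E$. The two theorems therefore match up to an absolute constant in the accuracy and logarithms in the number of queries.

Theorem 3.4 adds exits to the dynamics. If the dynamics are left untouched, the leading term of (1) is still tight up to a factor $H^4$.

**Theorem 3.5.** *Fix any dynamics $(P,d_0)$ with $A\ge2$ and no terminal states. Fix any pair $(\mu^\circ,\nu^\circ)$ with $\Gamma=\Gamma^{\nu^\circ}>0$, and let $N$ be large enough in terms of these data. For every algorithm that makes at most $N$ expected queries, there are rewards and a Nash equilibrium $(\mu^\circ,\nu^E)$ with $\|\nu^E-\nu^\circ\|_\infty=O(N^{-1/2})$ on which*
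$$\mathbb E\,\text{Nash-Gap}(\hat\mu,\hat\nu)\ge\frac1{100H}\sqrt{\frac\Gamma N}.$$

## 4 Lower bound

We describe the idea here and give the proofs in Appendix B.

Freihaut et al. (2025b) hide one perturbed Matching Pennies game in one state. We hide one at every node of the given MDP. With probability at most $p_x$, the second expert ends the game by showing a slightly biased coin, on which the opponent can bet an amount $H$. An unobserved side payment makes every bet fair against the expert. Against an imitator, the opponent bets in the direction of the estimation error, so errors at different nodes add up.

Two points need care. First, the learner allocates its queries adaptively. We use the minimax theorem to find one probe that is hard for all allocations at once. Second, the learner could output a policy that ends the game early and avoids the difficult nodes. An extra bet, on whether a coin is shown at all, makes such a policy exploitable too.

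## 5 Interactive MAIL algorithm

With $c$ a large absolute constant, set
$$K=\Big\lceil\frac{cS^3ABH^3\iota}{\eta^2}\Big\rceil,\quad \gamma=\frac1{8\log(2H/\eta)},\quad\kappa=\frac{\sqrt\gamma}{32},\quad u=\log\frac{72SA_{\max}HK}{\delta},\quad L=\Big\lceil\frac{3u}{\kappa^2}\Big\rceil .$$
Note that $L=O(\iota^2)$.

**Algorithm 1 (MAIL-PROBE).**

*Phase 1: exploration without the experts.*

1. Run the reward-free routine of Lemma D.1 on the MDP with joint actions $(a,b)$, with threshold $\zeta=\eta/(4SH)$ and failure probability $\delta/4$. It returns a mixture of policies $\Psi$.
2. Run $K$ episodes with $\Psi$. Let $(\tilde P,\tilde d_0)$ be the empirical dynamics, absorbing at terminal states and otherwise arbitrary where there are no data. If $x$ was visited $K_x$ times, set the cap $\bar n_x=\lfloor K_x/(SABH\iota)\rfloor$.

*Phase 2: probing. We state it for $\nu^E$. It is then repeated for $\mu^E$.*

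3. Start from the zero allocation $n$. Throughout, $\hat\nu_x$ is the empirical law of the $Ln_x$ answers collected at $x$, and is uniform if there are none. Its mixing level is $\hat v_x$.
4. In the MDP induced by $\hat\nu$ in $(\tilde P,\tilde d_0)$, with levels $\hat v$, compute the risk $\hat{\mathcal E}$ of $n$. Take a maximizing probe $(\mu,p)$ with $\mu$ deterministic and $p_x\ge1\wedge(1/n_x)$. Let $g_x=\hat d^{\mu,p}(x)f(p_x;n_x,\hat v_x)$, so that $\sum_xg_x=\hat{\mathcal E}$.
5. If $\hat{\mathcal E}\le25\eta$, or if $g_x=0$ at all nodes with $n_x<\bar n_x$, return $\hat\nu$.
6. Draw a node $x$ with $n_x<\bar n_x$, with probability proportional to $g_x$. Run $\Psi$ until $x$ has been visited $L$ times, querying $\nu^E$ once at each of these visits. Increase $n_x$ by one and go to step 4.

Step 4 is the dynamic program
$$W(x)=\max_{a,\,p\in[0,1]}\big\{f(p;n_x,\hat v_x)+(1-p)\tilde P^{\hat\nu}W(x,a)\big\}.\tag{2}$$
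Since $f\le p$, we have $W\in[0,1]$. Since $f=p$ on $[0,1\wedge(1/n_x)]$, the objective is nondecreasing on that interval, so a maximizer of the required form exists. The maximization over $p$ has a closed form, and there are at most $|\bar n|$ rounds. The computation is therefore polynomial.

The algorithm never computes an optimal allocation. Instead, each draw in step 6 lands with probability at least $1/2$ on a node that is still below its optimal allocation.

## 6 Analysis

### 6.1 Phase 1: Exploration without the experts

The following lemma is proved in Appendix C.1.

**Lemma 6.1.** *With probability at least $1-\delta/2$, both statements below hold.*

1. *For every Markov policy pair, the trajectory laws under $(P,d_0)$ and $(\tilde P,\tilde d_0)$ are within total variation distance $\eta$.*
2. *$\mathcal E(\bar n)\le\eta$ in both true expert-induced MDPs.*

*Moreover, the expected number of episodes of Algorithm 1 is as stated in Theorem 3.2.*

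### 6.2 Phase 2: Probing

The next three lemmas are deterministic and hold in any game $(P,d_0,r)$. Fix policies $\nu^E$ and $\hat\nu$, an allocation $n$, and a deterministic Markov policy $\mu$. Here $\nu^E$ need not be an equilibrium policy. The quantities $\hat d^{\mu,p}$ and $\hat{\mathcal E}_\mu=\hat{\mathcal E}_\mu(n)$ refer to the MDP induced by $\hat\nu$, with levels $\hat v$. Put $p^0_x=1\wedge(1/n_x)$.

Call $F:\mathcal B\to[0,1]$ *accurate at $x$* if $n_x=0$ or
$$|\langle\hat\nu_x-\nu^E_x,F\rangle|\le\kappa\sqrt{\frac{\operatorname{Var}_{\hat\nu_x}(F)}{n_x}}+\frac{\kappa^2}{n_x}.\tag{3}$$
Suppose $\hat\nu_x$ is the empirical law of a fixed number, at least $Ln_x$, of samples. By Lemma D.2, a fixed $F$ is then accurate with probability at least $1-3e^{-u}$. At terminal nodes we only use functions that are constant in $b$, and these are accurate.

The first lemma says that the estimation errors accumulated along $\mu$ are a small fraction of the empirical risk.

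**Lemma 6.2 (Accumulated error).** *Let $U$ and the functions $F_x$ take values in $[0,1]$. Suppose that, for all $x$ and $b$,*
$$PU(x,\mu_x,b)\le F_x(b),\qquad\langle\nu^E_x,F_x\rangle\le U(x),$$
*and that $F_x$ is accurate at $x$. Let $\xi_x=|\langle\hat\nu_x-\nu_x^E,F_x\rangle|$. Then, for every $p\ge p^0$,*
$$\sum_x\hat d^{\mu,p}(x)(1-p_x)\xi_x\le\frac{\hat{\mathcal E}_\mu}8+\frac\eta{16}.$$

*Proof.* The left side is nonincreasing in $p$, so take $p=p^0$. Let $(x_h)$ be an unstopped trajectory of $(\mu,\hat\nu)$, and put
$$\sigma_x^2=\operatorname{Var}_{\hat\nu_x}(F_x),\qquad w_h=\prod_{t<h}(1-p^0_{x_t}),\qquad Z_h=\sum_{t<h}\sigma^2_{x_t}.$$

*Step 1: the accumulated variance is rarely large.* The function $\phi(y)=2-(1-y)^2$ is increasing, concave and 2-Lipschitz on $[0,1]$, with values in $[1,2]$. If $n_x\ge1$, then (3) gives $2\xi_x\le\sigma_x^2/2+4\kappa^2/n_x\le\sigma_x^2/2+1/n_x$. By Jensen's inequality,
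$$\begin{aligned}\mathbb E[\phi(U(x_{h+1}))\mid x_h=x]&\le\langle\hat\nu_x,\phi(F_x)\rangle=\phi(\langle\hat\nu_x,F_x\rangle)-\sigma_x^2\\&\le\phi(U(x))-\frac{\sigma_x^2}2+\frac1{n_x}\le\phi(U(x))\,e^{-\sigma_x^2/4+1/n_x}.\end{aligned}$$
In this case $1-p_x^0\le e^{-1/n_x}$. If $n_x=0$, then $1-p_x^0=0$. Hence $w_he^{Z_h/4}\phi(U(x_h))$ is a supermartingale with initial value at most 2, and
$$\mathbb E\big[w_h\mathbf 1\{Z_h>1/(2\gamma)\}\big]\le2e^{-1/(8\gamma)}=\eta/H.\tag{4}$$

*Step 2: the variances define a probe.* Let $p^1_x=p^0_x\vee\gamma\sigma_x^2$ and $f_x=f(p^1_x;n_x,\hat v_x)$. Comparing $F_x$ with its value at the mode of $\hat\nu_x$ shows $\sigma_x^2\le\hat v_x$. So for $1\le n_x<\infty$ we have $1/n_x\le p_x^1\le\hat v_x\vee(1/n_x)$, and therefore
$$f_x=\sqrt{\frac{p^1_x}{n_x}}=\frac1{n_x}\vee\frac{\sqrt\gamma\,\sigma_x}{\sqrt{n_x}}.$$
By (3), $\xi_x\le(\kappa/\sqrt\gamma+\kappa^2)f_x\le f_x/16$. If $n_x\in\{0,\infty\}$, then $(1-p_x^0)\xi_x=0$. The sum in the lemma is thus at most $\frac1{16}\mathbb E\sum_hw_hf_{x_h}$.

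The survival weights of $p^1$ satisfy
$$w^1_h:=\prod_{t<h}(1-p^1_{x_t})\ge w_h\prod_{t<h}(1-\gamma\sigma_{x_t}^2)\ge w_h(1-\gamma Z_h).$$
Hence $w_h\le2w_h^1$ when $Z_h\le1/(2\gamma)$. Using (4) and $f_x\le1$,
$$\mathbb E\sum_hw_hf_{x_h}\le2\,\mathbb E\sum_hw^1_hf_{x_h}+\eta\le2\hat{\mathcal E}_\mu+\eta.\qquad\square$$

We apply this lemma twice. The first application shows that the empirical risk certifies low exploitability. Let $\bar r=(r+1)/(2H)$, and let $U^\star\in[0,1]$ be the optimal value function of player 1 against $\nu^E$ for the reward $\bar r$.

**Lemma 6.3 (Certificate).** *If $(\bar r+PU^\star)(x,\mu_x,\cdot)$ is accurate at every $x$, then*
$$V^{\mu,\hat\nu}-\mathrm{Ex}(\nu^E)\le2H\Big(\frac98\hat{\mathcal E}_\mu+\frac\eta{16}\Big).$$

*Proof.* Lemma 6.2 applies to $U^\star$ and $F_x=(\bar r+PU^\star)(x,\mu_x,\cdot)$. Let $D$ be the value function of $(\mu,\hat\nu)$ for $\bar r$, minus $U^\star$. Then $D(x)\le1$ and $D(x)\le\xi_x+P^{\hat\nu}D(x,\mu_x)$. Average these two bounds with weights $p^0_x$ and $1-p^0_x$, and unroll the recursion:
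$$\langle d_0,D\rangle\le\sum_x\hat d^{\mu,p^0}(x)p^0_x+\sum_x\hat d^{\mu,p^0}(x)(1-p_x^0)\xi_x .$$
The first sum is at most $\hat{\mathcal E}_\mu$, because $f(p_x^0;n_x,\hat v_x)=p^0_x$. Lemma 6.2 bounds the second. Multiplying by $2H$ restores the scale of $r$. $\square$

The second application shows that nodes which already meet a good allocation $m$ carry little of the empirical risk. Let $I_x(b)=\mathbf 1\{b\ne b_x\}$, where $b_x$ is a fixed mode of $\nu_x^E$.

**Lemma 6.4 (Progress).** *Let $m$ be an allocation, and let $U\in[0,1]$ satisfy*
$$U(x)\ge f(p;m_x,v_x)+(1-p)P^{\nu^E}U(x,\mu_x)\qquad\text{for all }x\text{ and }p\in[0,1].\tag{5}$$
*Suppose that $PU(x,\mu_x,\cdot)$ and $I_x$ are accurate at every non-terminal $x$. Then, for every $p\ge p^0$,*
$$\sum_{x:\,n_x\ge m_x}\hat d^{\mu,p}(x)f(p_x;n_x,\hat v_x)\le2\langle d_0,U\rangle+\frac{\hat{\mathcal E}_\mu}4+\frac\eta8 .$$

*Proof.* Let $1\le n_x<\infty$ and $y=\langle\hat\nu_x,I_x\rangle$. By (3),
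$$y\le v_x+\kappa\sqrt{y/n_x}+\kappa^2/n_x\le v_x+y/2+3\kappa^2/(2n_x).$$
So $\hat v_x\le y\le2v_x+1/n_x$. Consequently $f(p_x;n_x,\hat v_x)\le2f(p_x;m_x,v_x)$ whenever $n_x\ge m_x$. This inequality is trivial for $n_x\in\{0,\infty\}$.

Taking $p=0$ in (5) shows that Lemma 6.2 applies to $U$ and $F_x=PU(x,\mu_x,\cdot)$. By (5) again,
$$f(p_x;m_x,v_x)\le U(x)-(1-p_x)P^{\hat\nu}U(x,\mu_x)+(1-p_x)\xi_x .$$
Multiply by $\hat d^{\mu,p}(x)$ and sum over all nodes. The first two terms telescope to $\langle d_0,U\rangle$, and Lemma 6.2 bounds the third. $\square$

### 6.3 Proof of Theorem 3.2

Condition on an outcome of Phase 1 for which Lemma 6.1 holds. We apply Section 6.2 in the game $(\tilde P,\tilde d_0,r)$.

*The comparator.* Let $n^\star$ attain $\mathcal N^{\nu^E}(\eta)$, and put $m=n^\star\wedge\bar n$. In the true MDP, $\mathcal E(m)\le\mathcal E(n^\star)+\mathcal E(\bar n)\le2\eta$. Let $U$ solve (2) with $(m,v,\nu^E)$ in place of $(n,\hat v,\hat\nu)$. Then $U$ satisfies (5) for every deterministic $\mu$. The objective of a probe is the expectation of a $[0,1]$-valued function of the unstopped trajectory. Lemma 6.1 therefore gives $\langle\tilde d_0,U\rangle\le3\eta$.

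*The good event.* Draw the sequence of expert answers at each node in advance. The functions
$$(\bar r+\tilde PU^\star)(x,a,\cdot),\qquad\tilde PU(x,a,\cdot),\qquad I_x$$
do not depend on these answers. Take a union bound over the three functions, all non-terminal $x$, all $a$, and $1\le n_x\le K$. With probability at least $1-\delta/8$, all of them are accurate throughout the run. Condition on answer sequences with this property.

*Number of queries.* Consider a round with $\hat{\mathcal E}>25\eta$. By Lemma 6.4,
$$\sum_{x:\,n_x\ge m_x}g_x\le6\eta+\frac{\hat{\mathcal E}}4+\frac\eta8\le\frac{\hat{\mathcal E}}2 .$$
So at least half of the mass of $g$ lies on nodes with $n_x<m_x\le\bar n_x$. In particular, the algorithm does not stop in this round, and step 6 selects such a node with conditional probability at least $1/2$.

Such a selection can happen at most $|m|\le\mathcal N^{\nu^E}(\eta)$ times. Let $T=\lceil4|m|+8\log(8/\delta)\rceil$. By Hoeffding's inequality, the probability that step 6 is executed $T$ times is at most
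$$\Pr(\mathrm{Bin}(T,1/2)\le T/4)\le e^{-T/8}\le\delta/8.$$
Each execution costs $L=O(\iota^2)$ queries, which gives the query bound.

*Nash gap.* At termination, $\hat{\mathcal E}\le25\eta$. Apply Lemma 6.3 to a deterministic best response to $\hat\nu$. It gives $\mathrm{Ex}(\hat\nu)-\mathrm{Ex}(\nu^E)\le58H\eta$ in the estimated game. By Lemma 6.1, values in the estimated and true games differ by at most $2H\eta$. The bound in the true game is thus $62H\eta$.

Adding the two players, the Nash gap is at most $124H\eta\le\varepsilon$. The total failure probability is at most $\delta/2+4\cdot\delta/8=\delta$. The episode bound is part of Lemma 6.1. $\square$

## 7 Conclusion and future directions

We answered Open Question 1 up to logarithms in both settings. We answered Open Question 2 for instances described by their expert-induced MDP and mixing levels.

Three gaps remain. First, when the whole transition kernel is fixed, our bounds differ by a factor $H^4$ and the lower bound is asymptotic. Second, we optimized expert queries and do not claim that the number of episodes is optimal. Third, Phase 1 explores joint actions, so an efficient extension to many players needs a different exploration routine.

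## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654, 2013.
- A. Bergerault, V. Cevher, N. Mehr. Matching multiple experts: on the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- T. Freihaut, L. Viano, V. Cevher, M. Geist, G. Ramponi. Learning equilibria from data: provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025a.
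- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025b.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. arXiv:2002.02794, 2020.
- E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. ALT, 2021.
- G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.
- N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990, 2020.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. NeurIPS, 2024.
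- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: linear Markov games and beyond. arXiv:2602.22810, 2026.

## Appendix A. Related Work

**Multi-agent imitation learning.** The closest work is Freihaut et al. (2025b). From it we take the expert-induced MDP, the combination of reward-free exploration with BC, and the use of perturbed Matching Pennies in lower bounds. Viano et al. (2026) treat linear and discounted games. Their interactive bound is a worst-case bound, and their BC bound is quadratic in a concentrability coefficient. Bergerault et al. (2026) show that matching occupancy measures does not control exploitability. In normal-form games, logarithmically many samples of equilibrium play are known to suffice (Babichenko et al., 2013). The same phenomenon removes the polynomial dependence on the number of actions here.

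**Single-agent imitation learning.** Rates of order $1/\varepsilon$ for deterministic experts appear in Rajaraman et al. (2020), and variance-dependent rates in Foster et al. (2024). Sekhari et al. (2023) give margin-dependent query bounds. In these works no opponent chooses the state distribution after seeing the learned policy.

**Exploration and design.** Phase 1 uses the routine of Jin et al. (2020). Stopping on an empirical error certificate follows Kaufmann et al. (2021), and Al-Marjani et al. (2023) study instance-dependent coverage of MDPs. Step 1 of Lemma 6.2 is an exponential form of the total-variance argument of Azar et al. (2013). The proof of (1) is an optimal-design argument of the kind used by Li et al. (2024). The count of rounds in Section 6.3 follows the idea of the randomized vertex cover algorithm of Pitt (1985).

## Appendix B. Proofs of the lower bounds

### B.1 A testing lemma

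We use Assouad's method in the following form.

**Lemma B.1.** *Let $Y$ be a set of nodes and let $\theta$ be uniform on $\{\pm1\}^Y$. Suppose that the only information about $\theta$ comes from samples of $\nu^\theta_x$ at nodes $x\in Y$. Suppose that $\nu_x^\theta$ depends only on $\theta_x$, and that the KL divergence between its two values is at most $1/(2M_x)$ in both directions. Let the learner receive at most $N$ such samples in expectation under each $\theta$. If weights $w_x\ge0$ satisfy*
$$N\max_x\frac{w_x}{M_x}\le\sum_xw_x,\tag{6}$$
*then any real-valued estimates $\hat\theta_x$ satisfy $\mathbb E\sum_xw_x(1\wedge|\hat\theta_x-\theta_x|)\ge\frac14\sum_xw_x$.*

*Proof.* Let $N_x$ be the expected number of samples at $x$, averaged over $\theta$. Compare the laws of the transcript before and after flipping $\theta_x$. By the chain rule and the inequalities of Pinsker and Jensen, their total variation distance is at most $\frac12\sqrt{N_x/M_x}$ on average over $\theta$.

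The sign of $\hat\theta_x$ is therefore wrong with probability at least $\frac12-\frac14\sqrt{N_x/M_x}$, and in that case $|\hat\theta_x-\theta_x|\ge1$. Finally, by Cauchy–Schwarz and (6),
$$\sum_xw_x\sqrt{N_x/M_x}\le\Big(\sum_xw_x\Big)^{1/2}\Big(\sum_xN_x\frac{w_x}{M_x}\Big)^{1/2}\le\sum_xw_x.\qquad\square$$

### B.2 The hard games

Fix an MDP $\mathcal M$, a probe $(\mu,p)$, and numbers $0\le q_x\le p_x$ and $M_x\ge1$. Put
$$\beta_x=q_x\wedge\sqrt{q_x/M_x},\qquad w_x=d^{\mu,p}(x)\beta_x,\qquad Y=\{x:q_x>0\}.$$
Player 2 has actions $b\in\{-1,0,1\}$. For $\theta\in\{\pm1\}^Y$, its expert is
$$\nu_x^\theta(\pm1)=\frac{q_x}8\pm\frac{\theta_x\beta_x}{16},\qquad\nu^\theta_x(0)=1-\frac{q_x}4,$$
and it plays $0$ outside $Y$. Player 1 chooses an action $a$ of $\mathcal M$ together with a *bet* $\chi$, which is one of the four functions $b\mapsto0,\ b,\ -b,\ |b|$. At a node $x$ of $\mathcal M$, the game proceeds as follows.

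1. With probability $q_x/4$, it ends with payoff $-Hy_{x,\chi}$, where $y_{x,\chi}=(4/q_x)(1-q_x/4)\langle\nu_x^\theta,\chi\rangle\in[-1,1]$.
2. Otherwise, if $b\ne0$, it ends with payoff $H\chi(b)$.
3. Otherwise it moves as $\mathcal M$ does under $a$. At stage $H$ it ends with payoff zero instead.

Ending with payoff $Hy$ means entering a terminal state that pays $y$ at each of the stages $H+1,\dots,2H$, and zero before. Rule 1 uses one terminal state for each pair $(x,\chi)$, and the other rules use three more. Thus the rewards lie in $[-1,1]$ and the dynamics do not depend on $\theta$.

If all $q_x\le1/H$, the three terminal states suffice. Rule 1 can then lead to the zero state, with its expected payoff paid as an immediate reward at $x$ of absolute value at most $1/4$.

The expected payoff generated at $x$ is
$$H(1-q_x/4)\big(\chi(b)-\langle\nu^\theta_x,\chi\rangle\big).\tag{7}$$
Let $\mu^E$ always choose a fixed $a$ and the zero bet. By (7), every policy earns zero against $\nu^\theta$, and $\mu^E$ earns zero against every policy. So $(\mu^E,\nu^\theta)$ is a Nash equilibrium, and $\text{Nash-Gap}(\hat\mu,\hat\nu)\ge\mathrm{Ex}(\hat\nu)$.

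**Lemma B.2.** *Suppose that the learner receives at most $N$ samples of $\nu^\theta$ on $Y$ in expectation, and that (6) holds. Then for some $\theta$ its expected Nash gap is at least $\frac{3H}{256}\sum_xw_x$.*

*Proof.* Let $\Delta_x=\max_\chi\langle\hat\nu_x-\nu_x^\theta,\chi\rangle\ge0$. Player 1 follows $\mu$ and places a maximizing bet. The bet $|b|$ shows that $\hat\nu_x(0)\ge1-q_x/4-\Delta_x$. Hence the game continues past $x$ with probability
$$c_x=(1-q_x/4)\hat\nu_x(0)\ge1-p_x-\Delta_x.$$

Let $P_\mu$ be the kernel of $\mathcal M$ under $\mu$, and let $\ell_x=\Delta_x\wedge(\beta_x/8)$. Define
$$G(x)=\Delta_x+c_xP_\mu G(x),\qquad J(x)=\ell_x+(1-p_x)P_\mu J(x).$$
Since $\ell_x\le p_x$, we have $J\in[0,1]$. Backward induction gives $2G\ge J$, because
$$2G(x)\ge2\Delta_x+c_xP_\mu J(x)\ge\Delta_x+(1-p_x)P_\mu J(x)\ge J(x).$$
By (7),
$$\mathrm{Ex}(\hat\nu)\ge\frac{3H}4\langle d_0,G\rangle\ge\frac{3H}8\sum_xd^{\mu,p}(x)\ell_x .$$

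For $x\in Y$, set $\hat\theta_x=8(\hat\nu_x(1)-\hat\nu_x(-1))/\beta_x$. The bets $\pm b$ give $\ell_x\ge(\beta_x/8)(1\wedge|\hat\theta_x-\theta_x|)$. The KL divergence between the two values of $\nu_x^\theta$ is at most their chi-squared divergence, which is at most
$$\frac{2(\beta_x/8)^2}{q_x/16}=\frac{\beta_x^2}{2q_x}\le\frac1{2M_x}.$$
Lemma B.1 now gives the claim. $\square$

### B.3 Proof of Theorem 3.4

We have $N\ge1$, because the zero allocation has risk 1.

*Step 1: one probe is hard for all allocations.* Describe a probe by $d=d^{\mu,p}$ and its stopping flow $z_x=d(x)p_x$. These pairs form a compact convex set, being a linear image of the occupancy polytope of $\mathcal M$ with an added stop action. For $n\geq1$,
$$d(x)f(p_x;n,v_x)=\min\Big\{z_x,\ \sqrt{z_xd(x)/n},\ d(x)\sqrt{(v_x\vee(1/n))/n}\Big\}.$$
This is concave and continuous in $(d,z)$. For $n=0$ the left side equals $z_x$.

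Let $n$ be a random allocation with $|n|\le3N$, and put $m'_x=\lfloor2\mathbb En_x\rfloor$. Markov's inequality gives $\Pr(n_x\le m'_x)\ge1/2$, so
$$\mathbb Ef(p;n_x,v_x)\ge\tfrac12f(p;m'_x,v_x)\qquad\text{for all }p.$$
The allocation $\lfloor m'/7\rfloor$ has size less than $N$, so its risk exceeds $\eta$. By Lemma D.3(a), $\mathcal E(m')>\eta/14$. Hence some probe has expected objective at least $\eta/28$ against $n$.

By the minimax theorem, there is a single probe $(\mu,p)$ such that the functions $g_x(k)=d^{\mu,p}(x)f(p_x;k,v_x)$ satisfy
$$\sum_xg_x(n_x)\ge\eta/28\qquad\text{whenever }|n|\le3N.\tag{8}$$

*Step 2: choice of $M_x$.* Start from $m=n^\star$, an allocation attaining $N$. Add $2N$ units one at a time, each at a node that maximizes $g_x(m_x+1)/(m_x+1)$. Let $\lambda$ be the value of this maximum at the end.

The maximum never increases during the process. So every node that received a unit ends with $g_x(m_x)\ge\lambda m_x$. Together with (8), this gives $\sum_xg_x(m_x)\ge(2N\lambda)\vee(\eta/28)$.

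Use the games of Section B.2 with
$$M_x=m_x+1,\qquad q_x=p_x\wedge\big(v_x\vee(1/M_x)\big).$$
Then $\beta_x=f(p_x;M_x,v_x)$, so $w_x=g_x(M_x)$ and $\max_xw_x/M_x=\lambda$. Lemma D.3(a) gives $w_x\ge g_x(m_x)/2$. Hence $\sum_xw_x\ge(N\lambda)\vee(\eta/56)$, and (6) holds. By Lemma B.2, the expected gap is at least $3H\eta/(256\cdot56)\ge H\eta/5000$. This proves part 2.

*Step 3: the complexity has not increased.* The new induced MDP exits from $x$ with a probability that does not depend on player 1's action, and otherwise moves as $\mathcal M$. So the arrival probabilities of any probe at non-terminal nodes can only decrease. The new mixing level is $q_x/4\le v_x\vee(1/n_x^\star)$, since $M_x>n_x^\star$. Thus $f(\cdot\,;n_x^\star,q_x/4)\le f(\cdot\,;n_x^\star,v_x)$. The risk of $n^\star$ is therefore still at most $\eta$, which proves part 1. $\square$

### B.4 The minimax lower bounds

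Let $\mathcal M$ have one action, with the state drawn uniformly and independently at every stage. In Section B.2 take
$$p_x=q_x=1/H,\qquad M_x=M=H\vee\frac{3N}{SH}.$$
The games then have $S+3$ states. We have $\beta_x=1/\sqrt{HM}$ and $d^{\mu,p}(x)\in[1/(3S),1/S]$. Hence $\sum_xw_x\ge\frac13\sqrt{H/M}$, and (6) holds. By Lemma B.2, the expected Nash gap is at least
$$\frac H{256}\Big(1\wedge\sqrt{\frac{SH^2}{3N}}\Big).\tag{9}$$
This proves the lower bound in Corollary 3.3.

For Theorem 3.1(2), let each $\rho_h$ give mass $1/(CS)$ to each of the $S$ original states. Give mass $(1-1/C)/3\ge1/C$ to each terminal state. Every policy pair visits an original node with probability at most $1/S$, with equality at stage 1. So $\mathcal C_{\max}=C$. With $N$ samples per stage, the expected number of samples on $Y$ is $NH/C$. Substituting this for $N$ in (9) proves the claim. $\square$

### B.5 Proof of Theorem 3.5

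In this proof, $O(\cdot)$ hides constants that depend on the fixed instance but not on the algorithm.

*The experts.* Let $\mu$ attain $\Gamma$, let $d=d^{\mu,\nu^\circ}$, and let $Y=\{x:v_xd(x)>0\}$. For $x\in Y$, choose $B_x\subseteq\mathcal B$ whose mass $y_x=\nu_x^\circ(B_x)$ satisfies $y_x(1-y_x)\ge v_x/4$. Such a set exists, because a uniformly random subset gives mean $(1-\|\nu^\circ_x\|_2^2)/4\ge v_x/4$. Put
$$M_x=N\Big(\frac{v_xd(x)^2}{\Gamma}\Big)^{1/3},\qquad\beta_x=\frac18\sqrt{\frac{v_x}{M_x}},\qquad w_x=d(x)\beta_x .$$
Then $\sum_xM_x=N$ and $\sum_xw_x=\frac18\sqrt{\Gamma/N}$. The ratio $w_x/M_x$ is constant, so (6) holds.

Obtain $\nu_x^\theta$ by rescaling $\nu_x^\circ$ on $B_x$ and on its complement so that $\nu^\theta_x(B_x)=y_x+\theta_x\beta_x$. Outside $Y$, keep $\nu_x^\circ$. For large $N$ this is a policy, and the KL divergence between the two values of $\nu_x^\theta$ is at most $4\beta_x^2/(v_x/8)=1/(2M_x)$.

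*The rewards.* Let $a_x$ be a least likely action of $\mu_x^\circ$. Its probability is at most $1/2$, so there is $\alpha_x:\mathcal A\to[-1,1]$ with $\alpha_x(a_x)=1$ and $\langle\mu_x^\circ,\alpha_x\rangle=0$. For a stage $h$ and sets $D_x\subseteq\mathcal B$, consider the reward
$$r(x,a,b)=\alpha_x(a)\big(\mathbf 1\{b\in D_x\}-\nu^\theta_x(D_x)\big)$$
at stage $h$, with zero reward at the other stages. Then $(\mu^\circ,\nu^\theta)$ is a Nash equilibrium of value zero. Let $\varepsilon_N$ be the largest expected gap of the algorithm over all these games. We may assume $\varepsilon_N\le\sqrt{\Gamma/N}$.

Player 1 can follow $\mu$ until stage $h$ and then choose the better of $a_x$ and $\mu^\circ_x$. This earns $\sum_xd^{\mu,\hat\nu}(x)(\hat\nu_x(D_x)-\nu^\theta_x(D_x))_+$, where the sum is over stage $h$. Since rewards are unobserved, the law of $\hat\nu$ depends only on $\theta$. Summing over $h$, and over the sets and their complements, gives
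$$\mathbb E_\theta\sum_xd^{\mu,\hat\nu}(x)\,\big|\hat\nu_x(D_x)-\nu_x^\theta(D_x)\big|\le2H\varepsilon_N .\tag{10}$$

*Conclusion.* First take $D_x=\{b\}$ in (10) and sum over $b$. By stagewise coupling, the expected total variation distance between the trajectory laws of $(\mu,\hat\nu)$ and $(\mu,\nu^\theta)$ is at most $BH\varepsilon_N$. Since $\beta_x=O(N^{-1/2})$, it follows that $\mathbb E_\theta|d^{\mu,\hat\nu}(x)-d(x)|=O(N^{-1/2})$.

Now take $D_x=B_x$ and $\hat\theta_x=(\hat\nu_x(B_x)-y_x)/\beta_x$. By (10) and Lemma B.1,
$$2H\varepsilon_N\ge\mathbb E\sum_{x\in Y}d^{\mu,\hat\nu}(x)\beta_x\big(1\wedge|\hat\theta_x-\theta_x|\big)\ge\frac1{32}\sqrt{\frac\Gamma N}-O(1/N).$$
This proves the theorem for large $N$. $\square$

## Appendix C. Omitted proofs of the upper bounds

### C.1 Proof of Lemma 6.1

Let $\omega(x)$ be the largest probability of reaching $x$ under a joint policy, and call $x$ *significant* if $\omega(x)\ge\zeta$. Let $\psi$ be the occupancy measure of $\Psi$. By Lemma D.1, with probability at least $1-\delta/4$, we have $\psi(x,a,b)\ge\omega(x)/(2SABH)$ at all significant nodes.

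Each such triple then has at least $c\iota/8$ expected visits in step 2. By Chernoff's bound, with probability at least $1-\delta/8$, each is visited at least $K\omega(x)/(4SABH)$ times.

An empirical distribution on $S$ points from $k$ samples has expected total variation error at most $\frac12\sqrt{S/k}$. Apply McDiarmid's inequality, with a union bound over all triples, the initial distribution and all $k\le K$. With probability at least $1-\delta/8$, all these errors are $O(\sqrt{S(\iota+\log K)/k})$. For $c$ large enough, we obtain $\mathrm{TV}(\tilde d_0,d_0)\le\eta/4$ and, at significant nodes,
$$\mathrm{TV}\big(\tilde P(\cdot\mid x,a,b),P(\cdot\mid x,a,b)\big)\le\frac{\eta}{2H\sqrt{S\omega(x)}} .$$

Couple the two trajectories stage by stage. Since $d^{\mu,\nu}\le\omega$, they differ with probability at most
$$\frac\eta4+SH\zeta+\frac\eta{2H\sqrt S}\sum_x\sqrt{d^{\mu,\nu}(x)}\le\eta.$$
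This proves part 1.

At significant nodes, $t_x=K_x/(SABH\iota)\ge cSH\omega(x)/(4\eta^2)$. Lemma D.3(c) gives $\mathcal E(\bar n)\le SH\zeta+\sqrt{8\eta^2/c}\le\eta$, which proves part 2.

It remains to count episodes. Step 1 uses $\widetilde O(S^4ABH^6/\eta)$ episodes and step 2 uses $K$. A query at $x$ takes $1/\psi(x)$ episodes in expectation, and each expert is queried there at most $L\bar n_x$ times. Since $\mathbb E[\bar n_x\mid\Psi]\le K\psi(x)/(SABH\iota)$, Phase 2 uses at most $2LK$ episodes in expectation. Substituting $\eta=\varepsilon/(128H)$ gives the bound. $\square$

### C.2 Proof of the upper bounds in Corollary 3.3

The occupancy measures $d$ of the induced MDP form a compact convex set. Let $d_1$ and $d_2$ attain $\Lambda$ and $\Gamma$. The objectives have infinite slope at zero. So $d_1>0$ at all reachable non-terminal nodes, and $d_2>0$ at those with $v_x>0$. First-order optimality gives, for every $d$,
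$$\sum_x\frac{d(x)}{\sqrt{d_1(x)}}\le\sqrt\Lambda,\qquad\sum_{x:\,v_x>0}\frac{v_x^{1/3}d(x)}{d_2(x)^{1/3}}\le\Gamma^{1/3},$$
where the sums run over reachable non-terminal nodes.

First take $t_x=2\sqrt{\Lambda d_1(x)}/\eta^2$. Then $\sum_xt_x=2\Lambda/\eta^2$, and $\mathcal E(\lfloor t\rfloor)\le\eta$ by Lemma D.3(c). Next take
$$t_x=\frac{4\sqrt{\Lambda d_1(x)}}{\eta}+\frac{8\,\Gamma^{2/3}v_x^{1/3}d_2(x)^{2/3}}{\eta^2}.$$
Then $\sum_xt_x=4\Lambda/\eta+8\Gamma/\eta^2$. By Lemma D.3(b),
$$\mathcal E(\lfloor t\rfloor)\le\max_d\sum_xd(x)\Big(\frac2{t_x}+\sqrt{\frac{2v_x}{t_x}}\Big)\le\frac\eta2+\frac\eta2 .$$

Cauchy–Schwarz at each stage gives $\Lambda\le H^2S$. This proves (1) and the upper bound in item 1. In item 2, Hölder's inequality and $\sum_xd(x)\le H$ give $\Gamma\le kH^2$. In item 3, $\Lambda=O(H^2\log^2(2S))$. $\square$

### C.3 Proof of Theorem 3.1(1)

Use $\eta$ and $L$ as in Section 5, and let $N\ge4L\,\mathcal C_{\max}SH/\eta^2$. At a non-terminal node $x$ with $k_x$ samples, put $n_x=\lfloor k_x/L\rfloor$ and $t_x=N\rho(x)/(2L)$. By Chernoff's bound at the nodes with $t_x\ge1$, we have $n\ge\lfloor t\rfloor$ with probability at least $1-\delta/2$. Condition on sampled states with this property. We apply Section 6.2 in the true game, with $\hat\nu$ the empirical policy returned by BC.

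Let $\mu$ be the deterministic best response to $\hat\nu$ computed by backward induction, with a fixed tie-breaking rule. Define
$$U(x)=\max_p\big\{f(p;n_x,v_x)+(1-p)P^{\nu^E}U(x,\mu_x)\big\}.$$
Since $\mu$ is a best response, $d^{\mu,\nu^E}\le\mathcal C_{\max}\rho$. Lemma D.3(c) gives
$$\langle d_0,U\rangle=\mathcal E_\mu(n)\le\sqrt{4L\,\mathcal C_{\max}SH/N}\le\eta .$$

The values of $U$ at stage $h+1$ depend only on expert actions at stages after $h$. They are therefore independent of the expert actions at stage $h$. By Lemma D.2 and a union bound, with probability at least $1-\delta/8$, the functions $PU(x,a,\cdot)$, $(\bar r+PU^\star)(x,a,\cdot)$ and $I_x$ are accurate for all non-terminal $x$ and all $a$.

Apply Lemma 6.4 with $m=n$ and with $p\ge p^0$ attaining $\hat{\mathcal E}_\mu$. It gives $\hat{\mathcal E}_\mu\le2\eta+\hat{\mathcal E}_\mu/4+\eta/8$, so $\hat{\mathcal E}_\mu\le3\eta$. Lemma 6.3 then gives $\mathrm{Ex}(\hat\nu)-\mathrm{Ex}(\nu^E)\le7H\eta$. Adding the two players, the Nash gap is at most $14H\eta\le\varepsilon$. $\square$

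## Appendix D. Useful results

**Lemma D.1** (Jin et al., 2020, Theorem 3.3). *Consider an unknown MDP with $S$ states, $A'$ actions and horizon $H$. There is an algorithm that uses $\widetilde O(S^3A'H^5/\zeta)$ episodes and returns a mixture of policies with occupancy measure $\psi$. With probability at least $1-\delta'$, it satisfies $\max_\pi d^\pi(x,a)\le2SA'H\,\psi(x,a)$ for all $a$ and all $x$ with $\max_\pi d^\pi(x)\ge\zeta$. The dependence on $\delta'$ is polylogarithmic.*

**Lemma D.2** (Audibert et al., 2009, Theorem 1). *Consider $k$ i.i.d. variables in $[0,1]$, and let $\hat\sigma^2$ be the variance of their empirical distribution. With probability at least $1-3e^{-u}$, their empirical mean is within $\sqrt{2\hat\sigma^2u/k}+3u/k$ of their expectation.*

**Lemma D.3.** *The function $f$ is nondecreasing in $p$ and $v$, and nonincreasing in $n$. It equals $p$ when $p\le1\wedge(1/n)$. Moreover:*

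*(a) For integers $n\ge0$ and $k\ge1$, we have $f(p;n+1,v)\ge\frac12f(p;n,v)$ and $f(p;\lfloor n/k\rfloor,v)\le2kf(p;n,v)$.*

*(b) For real $t>0$, we have $f(p;\lfloor t\rfloor,v)\le\min\{\sqrt{2p/t},\ \sqrt{2v/t}+2/t\}$.*

*(c) Let $d^\mu$ be the unstopped occupancy measure of $\mu$. If $t_x>0$ and $n_x\ge\lfloor t_x\rfloor$ on a set $Y$, then every probe $(\mu,p)$ satisfies*
$$\sum_{x\in Y}d^{\mu,p}(x)f(p_x;n_x,v_x)\le\Big(2\sum_{x\in Y}\frac{d^\mu(x)}{t_x}\Big)^{1/2}.$$

*Proof.* The opening statements follow from the definition.

For (a), note that $nf(p;n,v)$ is nondecreasing in $n\ge1$, and that $f(p;1,v)=f(p;0,v)$. This gives the first inequality. It also gives the second when $n\ge k$, since then $\lfloor n/k\rfloor\ge n/(2k)$. When $n<k$, use $f(p;n,v)\ge p\wedge(1/n)\ge p/k$.

For (b), use $\lfloor t\rfloor\ge t/2$ when $t\ge1$. When $t<1$, the left side is $p$, which is at most both bounds.

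For (c), combine (b) with Cauchy–Schwarz, using $\sum_xd^{\mu,p}(x)p_x\le1$ and $d^{\mu,p}\le d^\mu$. $\square$
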